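# MULTIPOINT DUALITY WITHOUT CONSTRAINT QUALIFICATION FOR ANALYTIC PSEUDOCONVEX MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Explicit duals of Mond–Weir type are constructed for multiobjective programs with real analytic pseudoconvex data on an open convex set $X\subset\mathbb R^n$. They satisfy weak duality, and strong duality at every efficient point, with no constraint qualification. Converse duality holds under a compactness assumption. The duals use only values and derivatives of the data at finitely many points. The least number of points with which any dual can achieve weak and strong duality for this class is determined in two cases. For $X=\mathbb R^n$ it is $\lceil n/2\rceil+1$ with first derivatives, and $2$ if second derivatives are allowed. If $X$ contains no line it is $n+1$, for every fixed order of derivatives.

## 1. Introduction

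The duals of Wolfe [19] and of Mond and Weir [13] examine the functions of a program, and their gradients, at a single point. Strong duality for them requires a constraint qualification, and with several objectives it is usually confined to properly efficient solutions; see [5]. Ben-Israel, Ben-Tal and Zlobec [3] removed the qualification from the optimality conditions by introducing cones of directions of constancy. Scalar duals containing these cones were given by Mond and Zlobec [14] and, for generalised convex data, by Weir and Mond [18]. The cones, and the index sets which select them, must be found before such a dual can be written down.

Egudo, Weir and Mond [7] proposed duals of this kind for all efficient points of convex and pseudoconvex multiobjective programs. Their theorems do not hold as stated.

- For the minimisation of $(x^2,x^2)$ subject to $1-x\le0$, their cone at $u=0$ is $\{0\}$. Their Wolfe dual therefore takes every value $(y,y)$ with $y\ge0$, contrary to [7, Theorem 4.1].
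- For the minimisation of $(x_1,x_2)$ subject to $x_1^2+x_2^2\le1$, their index sets are empty. No positive weights exist at the efficient point $(-1,0)$, contrary to [7, Theorems 3.4 and 4.4].

Other work on degenerate problems has relied on convexity. Ramana [15] encoded the facial reduction of Borwein and Wolkowicz [4] in an explicit exact dual for semidefinite programs, and Hu [8] has done so for second-order cone programs. The general conic dual of Liu and Pataki [10] uses a nonclosed cone defined through faces. Thibault [17] uses infinite sequences of multipliers. Che, Kim, Kojima and Ryan [6] describe efficient points by successive weighted optimisations.

This paper asks at how many points a dual must examine the data if it is to reach every efficient solution without a constraint qualification. For real analytic pseudoconvex programs on $X\subset\mathbb R^n$ we obtain the following exact answers, which are the same for real analytic convex programs.

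| Domain | First derivatives | Derivatives up to a fixed order $r\ge2$ |
|---|---|---|
| $X=\mathbb R^n$ | $\lceil n/2\rceil+1$ | $2$ |
| $X$ contains no line | $n+1$ | $n+1$ |

The upper bounds come from three explicit duals, in which no cone of constancy and no unknown index set appears. The dual with $n+1$ points is valid on every open convex $X$. The lower bounds apply to duals of any form. No finite number of points suffices for $C^\infty$ convex data, or for analytic quasiconvex data.

Several ingredients are known. The successive multipliers of Section 3 follow Abrams and Kerzner [1] and [4], and placing them in one program is Ramana's idea. An analytic convex function on $\mathbb R^n$ has a fixed subspace of constancy (Rockafellar [16]), which can be computed from gradients (Wolkowicz [20]). For such functions these facts already lead to some finite dual. On other domains the subspace moves with the point, and a different argument is needed. Certificates consisting of finitely many points and subgradients were studied in another setting by Basu et al. [2].

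## 2. Notation and preliminaries

Let $X\subset\mathbb R^n$ be nonempty, open and convex. The primal problem is

$$\text{minimise } (f^1(x),\dots,f^q(x))\quad\text{subject to } x\in X,\quad g^i(x)\le0,\ i=1,\dots,p. \tag{MP}$$

Its feasible set is $F$. Put $Q=\{1,\dots,q\}$, $m=q+p$ and $(h^1,\dots,h^m)=(f,g)$. For $v\in\mathbb R^q$ we set $v_i=0$ when $i>q$. The vector $v$ is *undominated* if no $x\in F$ satisfies $f(x)\le v$ and $f(x)\ne v$. Thus $u\in F$ is efficient exactly when $f(u)$ is undominated. The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_n$ is the standard basis.

Throughout Sections 2–4 each $h^i$ is real analytic and pseudoconvex on $X$. Pseudoconvexity means that $\nabla h^i(u)^T(x-u)\ge0$ implies $h^i(x)\ge h^i(u)$. Such a function is quasiconvex [11], so

$$h^i(x)\le h^i(u)\ \Longrightarrow\ \nabla h^i(u)^T(x-u)\le0. \tag{2.1}$$

The cone of directions of constancy is

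$$L_i(u)=\{d: h^i(u+td)=h^i(u)\text{ for all small }t>0\}.$$

We write $L_J(u)=\bigcap_{i\in J}L_i(u)$, with $L_\emptyset(u)=\mathbb R^n$.

If an open or closed convex set $C$ contains no line, there is an affine function $A$ with

$$A(x)>|x|\quad\text{for all }x\in C. \tag{2.2}$$

Indeed, the recession cone of $\overline C$ is pointed, so some $c$ satisfies $c^Td>|d|$ for all its nonzero members $d$. Then $|x|-c^Tx$ is bounded above on $C$.

**LEMMA 2.1.** (a) *$L_i(u)$ is a subspace. For $x\in X$, we have $x-u\in L_i(u)$ if and only if $\nabla h^i(u)^T(x-u)=0$ and $h^i(x)\le h^i(u)$. In that case $h^i(x)=h^i(u)$.*

(b) *If $d\in L_i(u)$, $u\pm d\in X$ and $h^i(z)\ge h^i(u)$, then*
$$|\nabla h^i(z)^Td|\le\nabla h^i(z)^T(z-u).$$

(c) *If $X=\mathbb R^n$, then $L_i(u)=L_i$ is independent of $u$. The gradients of $h^i$ at the points of any nonempty open set span $L_i^\perp$.*

(d) *If $X=\mathbb R^n$, the columns of $[\nabla h^i(z),\nabla^2h^i(z)]$ lie in $L_i^\perp$. They span it for all $z$ in a dense open set.*

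PROOF. We omit the index $i$.

(a) If $d\in L(u)$, analyticity makes $h$ constant on $X\cap(u+\mathbb Rd)$. This proves necessity and shows that $-d\in L(u)$. Conversely, the two conditions give $h\ge h(u)$ on $[u,x]$ by pseudoconvexity, and $h\le h(u)$ there by quasiconvexity. The points $x$ satisfying them form a convex set. Hence the symmetric cone $L(u)$ is convex.

(b) Since $h(u\pm d)=h(u)\le h(z)$, apply (2.1) at $z$.

(c) We may assume that $h$ is not constant. Then $\{h>h(u)\}$ is nonempty, since a maximiser would be stationary and hence a minimiser. Let $d\in L(u)$. Applying (b) to $td$ and letting $t\to\infty$ shows that $\nabla h(z)^Td=0$ on this open set, and therefore everywhere. Thus $d\in L(z)$ for all $z$. Conversely, a vector orthogonal to the gradients on an open set is a direction of constancy at the points of that set.

(d) The first statement follows by differentiating $\nabla h(z)^Td=0$. For the second it is enough to find one suitable $z$, because minors are analytic. Restricting $h$ to $L^\perp$, we may assume that $L=\{0\}$ and that $h$ is not constant.

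Choose $u$ with $h(u)>\inf h$, and put $C=\{h\le h(u)\}$. If $C$ contained a line, it would contain the parallel line through $u$, whose direction would lie in $L$ by (2.1) and (a). So (2.2) applies, and $\varphi(x)=\sqrt{1+|x|^2}-2A(x)$ attains its maximum over $C$ at some $z$.

As $\nabla^2\varphi$ is positive definite, $z$ is a boundary point. Hence $h(z)=h(u)$ and $\nabla h(z)\ne0$. The second-order necessary condition gives $\lambda\ge0$ with
$$d^T\nabla^2\varphi(z)d\le\lambda\,d^T\nabla^2h(z)d\quad\text{for all }d\perp\nabla h(z).$$
Thus no nonzero $d$ is orthogonal to all the columns. ∎

**LEMMA 2.2.** *Let $M$ be a subspace such that $M\cap L_J(u)=\{0\}$ and $\nabla h^i(u)\perp M$ for $i\in J$. Put $H=\sum_{i\in J}h^i$. For any $w\in\mathbb R^n$ there exist $z\in X\cap(u+M)$, arbitrarily close to $u$, and $\varepsilon>0$ such that $\nabla H(z)-\varepsilon w\perp M$.*

PROOF. By pseudoconvexity and Lemma 2.1(a), $u$ is the only minimiser of $H$ on $X\cap(u+M)$. Fix a small closed ball about $u$ in $u+M$. For small $\varepsilon>0$, the minimum of $H(x)-\varepsilon w^Tx$ over this ball is attained in its relative interior. ∎

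## 3. Necessary and sufficient optimality conditions

For $u\in X$ and $\mu^1,\dots,\mu^{n+1}\in\mathbb R^m_+$, write

$$\xi^k=\sum_i\mu_i^k\nabla h^i(u),\qquad J_k=\{i:\mu_i^k>0\},\qquad V_k=L_{J_k}(u),\qquad V_0=\mathbb R^n.$$

The multipliers form a *chain* at $u$ if $\xi^k\perp V_{k-1}$ for every $k$. In particular $\xi^1=0$. A chain is *regular* if $J_1\subset\dots\subset J_{n+1}$ and, for some $0\le a\le n$,

$$V_0\supsetneq\dots\supsetneq V_a=V_{a+1},\qquad \mu^{a+1}=\dots=\mu^{n+1}. \tag{3.1}$$

**LEMMA 3.1.** *Given a chain at $u$, suppose that $x\in X$ and $h^i(x)\le h^i(u)$ for all $i\in\bigcup_kJ_k$. Then all these inequalities are equalities.*

PROOF. If $x-u\in V_{k-1}$, then $(\xi^k)^T(x-u)=0$. By (2.1) every term of this sum is nonpositive, so every term vanishes. Lemma 2.1(a) gives $x-u\in V_k$, and equality for $i\in J_k$. The result follows by induction. ∎

**LEMMA 3.2.** *For any $u\in X$ and $I\subset\{1,\dots,m\}$ there exist a regular chain with $J_{n+1}\subset I$ and a vector $d\in V_{n+1}$ such that $\nabla h^i(u)^Td<0$ for $i\in I\setminus J_{n+1}$.*

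PROOF. Tucker's theorem [11, Chapter 2] states that for any matrix $B$ there are $d,\mu$ with $Bd\le0$, $\mu\ge0$, $B^T\mu=0$ and $\mu-Bd>0$. Given $V_{k-1}$, apply it to the linear forms $\nabla h^i(u)^T$, $i\in I$, restricted to $V_{k-1}$.

This yields $\mu^k$ supported in $I$ with $\xi^k\perp V_{k-1}$, and a vector $d^k\in V_{k-1}$. The numbers $\nabla h^i(u)^Td^k$ are zero for $i\in J_k$ and negative for $i\in I\setminus J_k$. They vanish for $i\in J_{k-1}$, so $J_{k-1}\subset J_k$ and $V_k\subset V_{k-1}$.

Stop at the first $a$ with $V_{a+1}=V_a$; then $a\le n$. Repeat $\mu^{a+1}$ in the remaining places and take $d=d^{a+1}$. ∎

We now replace the conditions $\xi^{k+1}\perp V_k$ by explicit systems. In each system $z_0=u$, the index $k$ runs over $1,\dots,n$, and the newly introduced symbols are unknowns.

The first two systems are used only when $X=\mathbb R^n$:

$$\xi^{k+1}=\sum_i\mu_i^k\sum_{j=0}^{\lceil n/2\rceil}\beta_{ij}^k\nabla h^i(z_j); \tag{S1}$$

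$$\xi^{k+1}=\sum_i\mu_i^k\bigl(\beta_i^k\nabla h^i(z_1)+\nabla^2h^i(z_1)w_i^k\bigr). \tag{S2}$$

The third system, (S3), is used for any $X$. It involves points $z_1,\dots,z_n\in X$ and a number $\rho>0$ with $u\pm n\rho e_l\in X$ for $l=1,\dots,n$. By convexity, $u+d\in X$ whenever $\|d\|_\infty\le\rho$. Writing $d_j=z_j-u$ for $0\le j\le n$, we require for all $i,j,k,l$ that

$$e_l=\sum_j\theta_j^{kl}d_j+\sum_{i,j}\mu_i^k\beta_{ij}^{kl}\nabla h^i(z_j), \tag{3.2}$$

$$\sum_{i,j}\mu_i^k|\beta_{ij}^{kl}|\,\nabla h^i(z_j)^Td_j<\rho,\qquad |\beta_{ij}^{kl}|\bigl(h^i(z_j)-h^i(u)\bigr)\ge0, \tag{3.3}$$

$$\theta_j^{kl}\mu_i^k\bigl(h^i(z_j)-h^i(u)\bigr)=\theta_j^{kl}\mu_i^k\nabla h^i(u)^Td_j=\theta_j^{kl}(\xi^{k+1})^Td_j=0. \tag{3.4}$$

Condition (3.4) exhibits directions of constancy, while (3.2) and (3.3) show that there are no others. The same $n$ points serve both purposes for every $k$.

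**THEOREM 3.3.** *Let* (S) *be* (S3) *or, if $X=\mathbb R^n$, any of the three systems.*

(a) *Nonnegative multipliers for which $\xi^1=0$ and* (S) *is solvable form a chain.*

(b) *For every regular chain,* (S) *is solvable.*

PROOF. (a) For (S1) and (S2) this follows from Lemma 2.1(c) and (d).

For (S3), fix $k$ and let $N$ be the span of those $d_j$ for which some $\theta_j^{kl}\neq0$. By (3.4) and Lemma 2.1(a), $N\subset V_k$ and $N\perp\xi^{k+1}$. If $N\ne V_k$, choose $d\in V_k\cap N^\perp$ with $\|d\|_\infty=\rho$. Multiply (3.2) by $d$ and use Lemma 2.1(b) and (3.3). This gives $|e_l^Td|<\rho$ for every $l$, a contradiction. Hence $\xi^{k+1}\perp V_k$.

(b) Put $H_k=\sum_{i\in J_k}h^i$. The positive factors $\mu_i^k$, $i\in J_k$, can always be absorbed into the unknown coefficients.

*System* (S2). Lemma 2.1(d) provides one point $z_1$ suitable for all $i$. The system is then solvable because $\xi^{k+1}\in V_k^\perp=\sum_{i\in J_k}L_i^\perp$.

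*System* (S1). Let $a$ be as in (3.1), and let $b=\max_k(\dim V_{k-1}-\dim V_k)$. Then $a+b\le n+1$, so $\min(a,b)\le\lceil n/2\rceil$. We show that, besides $u$, either $a$ points or $b$ points suffice.

For $1\le k\le a$, put $T=\{d:\nabla h^i(u)^Td=0,\ i\in J_k\}$ and $M=T\cap V_k^\perp$. Lemma 2.2 gives $z_k$ and $\varepsilon>0$ with $\nabla H_k(z_k)-\varepsilon\xi^{k+1}\perp M$. By Lemma 2.1(c) this vector is also orthogonal to $V_k$, and hence to $T$. It is therefore a combination of the $\nabla h^i(u)$, $i\in J_k$, which solves the $k$th equation. For $k>a$ we have $\xi^{k+1}=\xi^{a+1}$, which is zero if $a=0$ and is already represented otherwise. Thus $a$ points suffice.

Next let $\Omega_k$ be the set of tuples $(z_1,\dots,z_b)$ for which
$$\{d\in V_{k-1}:\nabla h^i(z_j)^Td=0,\ i\in J_k,\ 1\le j\le b\}=V_k.$$
The left side always contains $V_k$. The equality is thus a condition of maximal rank, and $\Omega_k$ is open.

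To see that it is dense, choose the points successively in prescribed open sets. As long as the subspace cut out so far is larger than $V_k$, Lemma 2.1(c) allows the next point to lower its dimension. Hence $\bigcap_k\Omega_k$ is nonempty. For a tuple in this intersection, induction on $k$ shows that the vectors $\nabla h^i(z_j)$, $i\in J_k$, span $V_k^\perp$. Thus $b$ points suffice.

*System* (S3). Fix an admissible $\rho$. Say that $z\in X$ *excludes $d$ at level $k$* if, for some $i\in J_k$,
$$h^i(z)\ge h^i(u)\quad\text{and}\quad|\nabla h^i(z)^Td|>\nabla h^i(z)^T(z-u).$$
For fixed $z$, the set of excluded vectors is open and increases with $k$.

*Claim.* Let $K\subset V_{k-1}\setminus V_k$ be compact. There are points $z_j\in X$ such that the vectors $z_j-u$ form a basis of a complement of $V_k$ in $V_{k-1}$, and every $d\in K$ is excluded at level $k$ by $u$ or by some $z_j$.

To prove this, put $T=\{d\in V_{k-1}:\nabla h^i(u)^Td=0,\ i\in J_k\}$ and $M=T\cap V_k^\perp$. The point $u$ excludes $K\setminus T$. Write each $d\in K\cap T$ as $d'+d''$, with $d'\in M$ and $d''\in V_k$. By compactness there are $\delta,\kappa>0$, independent of $d$, with $|d'|\ge\delta$ and $|d''|\le\kappa$.

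Let $(b_j)$ be an orthonormal basis of $M$, and let $\eta>0$. Lemma 2.2 gives $d_j\in M$ with $|d_j|<\eta$, and $\varepsilon_j>0$, such that
$$c_j=\varepsilon_j^{-1}\nabla H_k(u+d_j)$$
has orthogonal projection $b_j$ on $M$. In particular $c_j^Td_j<\eta$.

For $i\in J_k$, pseudoconvexity gives $h^i\ge h^i(u)$ on $X\cap(u+M)$. Apply Lemma 2.1(b) to $\rho d''/\kappa$ and sum over $J_k$ to get $|c_j^Td''|\le\kappa\eta/\rho$. Hence, for small $\eta$,
$$\max_j\bigl(|c_j^Td|-c_j^Td_j\bigr)\ge\frac{\delta}{\sqrt n}-\eta\Bigl(1+\frac\kappa\rho\Bigr)>0\qquad(d\in K\cap T).$$
Positivity persists under small changes of the $d_j$ within $M$, so we may take them to be a basis of $M$. A strict inequality for $H_k$ implies one for some summand, so the points $u+d_j$ exclude $K\cap T$. Completing the basis with short vectors proves the claim.

Now put $\Sigma_t=\{d\perp V_t:\|d\|_\infty=\rho\}$ for $0\le t\le n$. We choose points in the order $k=n,n-1,\dots,1$, maintaining the following property.

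$(*_k)$ For each $t\ge k$, every $d\in\Sigma_t\cap V_k$ is excluded at level $t$ by $u$ or by a point already chosen.

The case $t=k$ is always vacuous, so $(*_n)$ holds. Given $(*_k)$, let $K$ be the union over $t\ge k$ of the parts of $\Sigma_t\cap V_{k-1}$ not yet excluded at level $t$. This set is compact and misses $V_k$. Adding the points given by the claim establishes $(*_{k-1})$.

Finally add points whose differences from $u$ form a basis of $V_n$. There are now exactly $n$ points besides $u$. For each $k$, the $d_j$ lying in $V_k$ span $V_k$, and all of $\Sigma_k$ is excluded at level $k$.

Consider the polyhedron of all $d\perp V_k$ satisfying
$$|\nabla h^i(z_j)^Td|\le\nabla h^i(z_j)^Td_j\quad\text{whenever }i\in J_k,\ 0\le j\le n,\ h^i(z_j)\ge h^i(u).$$
It contains $0$ and misses $\Sigma_k$, so the maximum of $e_l^Td$ over it is less than $\rho$. Linear programming duality gives (3.2) and (3.3), with $\theta_j^{kl}\ne0$ only when $d_j\in V_k$. Such $d_j$ satisfy (3.4). ∎

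**THEOREM 3.4.** *Let* (S) *be as in Theorem 3.3. A point $u\in F$ is efficient if and only if there are $\mu^1,\dots,\mu^{n+1}\ge0$ such that $\xi^1=0$,* (S) *is solvable, and*
$$\mu_i^kh^i(u)=0\quad(i>q,\ \text{all }k),\qquad\mu_i^{n+1}>0\quad(i\in Q).$$

PROOF. (Necessity) Apply Lemma 3.2, with $I$ consisting of $Q$ and the indices of the binding constraints. For small $t>0$, the point $u+td$ is feasible. It leaves the objectives in $J_{n+1}$ unchanged and lowers all the others. Efficiency therefore forces $Q\subset J_{n+1}$. The system (S) is solvable by Theorem 3.3(b).

(Sufficiency) By Theorem 3.3(a) the multipliers form a chain. If $x\in F$ and $f(x)\le f(u)$, then Lemma 3.1 gives $f(x)=f(u)$. ∎

## 4. Duality

With (S) as in Theorem 3.3, consider the following problem. Its variables are $v\in\mathbb R^q$, $u\in X$, the multipliers and the unknowns of (S).

$$
\begin{aligned}
\text{maximise }\ &(v_1,\dots,v_q)\\
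\text{subject to }\ &\sum_i\mu_i^1\nabla h^i(u)=0,\quad\text{(S)},\\
&\mu_i^k\ge0,\quad\mu_i^k\bigl(h^i(u)-v_i\bigr)\ge0,\qquad 1\le i\le m,\ 1\le k\le n+1,\\
&\mu_j^{n+1}+\sum_i\mu_i^{n+1}\bigl(h^i(u)-v_i\bigr)>0,\qquad j\in Q.
\end{aligned}\tag{D}
$$

Its three versions are denoted by (D1), (D2) and (D3). They examine the data at $\lceil n/2\rceil+1$, $2$ and $n+1$ points respectively.

**THEOREM 4.1 (Weak Duality).** *Every objective value of* (D) *is undominated.*

PROOF. Suppose that $x\in F$ and $f(x)\le v$. Whenever some $\mu_i^k$ is positive, we have $h^i(x)\le v_i\le h^i(u)$. By Theorem 3.3(a) and Lemma 3.1, these are equalities. The sum in the last constraint of (D) therefore vanishes. So $\mu_j^{n+1}>0$ for all $j\in Q$, and $f(x)=v$. ∎

**THEOREM 4.2 (Strong Duality).** *If $x^*$ is efficient for* (MP), *then* (D) *has an efficient solution with $u=x^*$ and $v=f(x^*)$.*

PROOF. Theorem 3.4 supplies a feasible solution with these components. A better dual value would be dominated by $f(x^*)$, contrary to Theorem 4.1. ∎

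**THEOREM 4.3 (Converse Duality).** *Suppose that $F\neq\emptyset$ and that $\{x\in F:f(x)\le w\}$ is compact for every $w\in\mathbb R^q$. Then the objective values of* (D) *are precisely the undominated vectors. Moreover,* (D) *and* (MP) *have the same efficient values.*

PROOF. Let $v$ be undominated. The minimum
$$\tau=\min_{x\in F}\max_{i\in Q}\bigl(f^i(x)-v_i\bigr)$$
is nonnegative and is attained at some $u$. If $\tau=0$, then $v=f(u)$ and $u$ is efficient, so Theorem 4.2 applies.

Suppose that $\tau>0$. Apply Lemma 3.2, with $I$ consisting of the objectives attaining the maximum at $u$ and the binding constraints. The set $J_{n+1}$ meets $Q$, since otherwise $u+td$ would be feasible and would lower the maximum for small $t>0$. Hence $\sum_i\mu_i^{n+1}(h^i(u)-v_i)>0$, and Theorem 3.3(b) shows that $v$ is a value of (D). Together with Theorem 4.1, this proves the first assertion.

When $\tau>0$, the vector $v+\frac\tau2(1,\dots,1)$ is also undominated, so $v$ is not efficient for (D). Every efficient dual value therefore has $\tau=0$ and is an efficient primal value. The reverse inclusion is Theorem 4.2. ∎

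REMARKS. (i) Suppose that $(u,\lambda,y)$ satisfies the usual Mond–Weir constraints
$$\sum\lambda_i\nabla f^i(u)+\sum y_i\nabla g^i(u)=0,\qquad\lambda>0,\quad y\ge0,\quad y_ig^i(u)\ge0.$$
Taking every $\mu^k=(\lambda,y)$ gives a regular chain, so this point extends to a feasible solution of (D) with $v=f(u)$.

(ii) Theorem 4.3 is a nonlinear counterpart of Isermann's duality for linear multiobjective programs [9]. Like the Wolfe and Mond–Weir duals, (D) is in general not a convex program.

(iii) The dual (D2) resembles Mangasarian's second-order dual [12], but its Hessians are evaluated at a second point. By Lemma 2.1(d), that point may be fixed in advance anywhere in a dense open set.

(iv) The dual (D3) covers ratios of nonnegative convex functions to positive concave functions, all analytic on $X$. Here the cones of constancy do move. For $x_1^2/x_2$ on $x_2>0$, the cone is a line at $(0,1)$ and is $\{0\}$ at $(1,1)$.

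## 5. The least number of points

Fix $X$ and $r\ge1$. An *$s$-point dual of order $r$* is a rule assigning to each program on $X$ a vector maximisation problem whose variables include $s$ points of $X$. The feasibility and the objective value of any choice of variables may depend on $f$ and $g$ only through their derivatives of orders $0,\dots,r$ at those points. Nothing else is assumed about the form of the dual or its other variables.

The rule is *exact* for a class of programs if, for every program in the class, each dual value is undominated and each efficient primal value is a dual value.

**THEOREM 5.1.** *For the class of real analytic pseudoconvex programs on $X$, the least $s$ for which an exact $s$-point dual of order $r$ exists is*

(a) *$\lceil n/2\rceil+1$, if $X=\mathbb R^n$ and $r=1$;*

(b) *$2$, if $X=\mathbb R^n$ and $r\ge2$;*

(c) *$n+1$, if $X$ contains no line and $r\ge1$.*

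*The same numbers are needed for programs with one linear objective and constraints that are rational, analytic and convex on $X$.*

The proof uses an interpolation lemma. Let $B$ denote the open unit ball.

**LEMMA 5.2.** *Let $Z$ be a finite set of nonzero points of $\mathbb R^n$.*

(a) *For all small $\tau>0$ there is a rational analytic convex function $\phi\ge0$ on $\mathbb R^n$ which agrees with $|x|^2$ to order $r$ on $Z$ and vanishes at $-\tau e_1$.*

(b) *Suppose that $Z\subset B$ has at most $n-1$ points. Then there is a polynomial $\phi$, convex and nonnegative on $B$, which agrees with $|x|^2$ to order $r$ on $Z$ and vanishes on a line through $0$ not orthogonal to $e_1$.*

PROOF. (a) Put
$$R(x)=(1+|x|^2)^{-\nu}\prod_{z\in Z}|x-z|^{2r}, \tag{5.1}$$
where the integer $\nu$ is so large that $R$ and all $x_lR$ have bounded Hessians. Let $\alpha_\tau$ be the first-order Taylor polynomial of $-|x|^2/R$ at $-\tau e_1$. Since $R(0)>0$, its coefficients tend to zero with $\tau$. Hence $\phi=|x|^2+\alpha_\tau R$ is convex for small $\tau$. Its value and gradient vanish at $-\tau e_1$, and it has the required derivatives on $Z$.

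(b) If $Z$ is empty, take $\phi=0$. Otherwise choose a unit vector $d_0\perp Z$. For $z\in Z$, the tangent function $2z^Tx-|z|^2$ of $|x|^2$ is negative on the segment $[-d_0,d_0]$. These functions remain negative on $\Gamma=[-d,d]$ for a nearby unit vector $d$ with $e_1^Td\ne0$. In particular $Z$ misses $\Gamma$.

Write $x=y+td$ with $y\perp d$, and put $\phi_0=|y|^2(8+t^2)$. On $\overline B$, its second derivative in the direction $w+\sigma d$, where $w\perp d$, is
$$2(8+t^2)|w|^2+8t\sigma\,y^Tw+2|y|^2\sigma^2\ \ge\ (16-14t^2)|w|^2+|y|^2\sigma^2.$$
Consequently
$$\nabla^2\phi_0\succeq|y|^2I\quad\text{on }\overline B. \tag{5.2}$$

Fix $\varepsilon>0$ so small that $G=|x|^2-\varepsilon\phi_0$ is convex on $B$, is positive on $Z$, and has tangent functions at the points of $Z$ that are negative on $\Gamma$. The last two properties extend to a compact neighbourhood $U\subset B$ of $Z$.

The maximum of $0$ and all tangent functions of $G$ at points of $U$ is a finite convex function on $\mathbb R^n$. It equals $G$ on $U$ and vanishes near $\Gamma$. Mollifying it gives smooth convex functions $\psi$ which vanish near $\Gamma$, and whose derivatives up to order $r$ on $Z$ are arbitrarily close to those of $G$. The quotient $\psi/|y|^4$, taken to be zero near $\Gamma$, is smooth near $\overline B$.

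Let $\delta>0$. Take $\psi$ sufficiently accurate, approximate $\psi/|y|^4$ by a polynomial in $C^{r+1}(\overline B)$, and add a small Hermite interpolation polynomial. This gives a polynomial $P$ which agrees with $G/|y|^4$ to order $r$ on $Z$, and for which $E=P-\psi/|y|^4$ has $C^2(\overline B)$ norm at most $\delta$. Define
$$\phi=\varepsilon\phi_0+|y|^4P=\varepsilon\phi_0+\psi+|y|^4E.$$

On $B$, the Hessian of $|y|^4E$ has norm at most $C\delta|y|^2$, where $C$ depends only on $n$. By (5.2), $\phi$ is convex on $B$ once $C\delta\le\varepsilon$. It agrees with $|x|^2$ to order $r$ on $Z$. Its value and gradient vanish on $\mathbb Rd$, so it is nonnegative on $B$. ∎

PROOF OF THEOREM 5.1. The upper bounds are given by (D1), (D2) and (D3).

To rule out $s$ points, we exhibit a scalar convex program with minimum $0$ and the following property. For any $s$ points, there is a second convex program with the same derivatives up to order $r$ at those points and with a feasible point of negative value. A dual solution of value $0$ for the first program would then violate weak duality for the second.

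(a) Let $s=\lceil n/2\rceil$. Use $2s-1\le n$ variables, $x\in\mathbb R^s$ and $y_1,\dots,y_{s-1}$, and put $y_0=0$. Consider
$$\text{minimise }x_s+y_{s-1}\quad\text{subject to }|x|^2\le0,\quad y_i^2+y_{i-1}+x_i\le0\quad(1\le i<s).$$
The constraints force $x=0$ and $y=0$.

The $x$-components of any $s$ points lie in a hyperplane $c^Tx=\gamma$ with $|c|=1$. Replace $|x|^2$ by the convex quadratic $|x|^2-(c^Tx-\gamma)^2$. Values and gradients at the points are unchanged. At $x=tc$ the new function equals $2t\gamma-\gamma^2$, which is nonpositive for small $|t|$.

Let $j$ be the first index with $c_j\ne0$, and take a small $t$ with $tc_j<0$. Put $y_i=0$ for $i<j$, and
$$y_i=-\sqrt{-(x_i+y_{i-1})}\qquad(j\le i<s).$$
We check by induction that $x_i+y_{i-1}\le-|tc_j|$ for $j\le i\le s$, so that these numbers are well defined. For $i=j$ there is equality. The inductive step is
$$x_{i+1}+y_i\le|t|-\sqrt{|tc_j|}\le-|tc_j|,$$
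which holds for small $|t|$. The resulting point is feasible for the modified program and has negative value.

(b) Minimise $x_1$ subject to $|x|^{2r}\le0$, and let one point be given. If it is the origin, replace the constraint function by $0$. Otherwise replace it by $\phi^r$, with $\phi$ from Lemma 5.2(a).

(c) We may assume that $0\in X$. Take $A$ as in (2.2) and put $\pi(x)=x/A(x)$. Then $\pi(X)$ lies in $B$ and contains a neighbourhood of $0$. If $\chi$ is convex on $B$, its perspective $A\cdot(\chi\circ\pi)$ is convex on $X$. Thus
$$\text{minimise }x_1\quad\text{subject to }A(x)|\pi(x)|^{2r}\le0$$
is a convex program whose only feasible point is $0$.

Given $n$ points, let $Z$ consist of the images under $\pi$ of the nonzero ones. If none of the points is $0$, take $\phi$ from Lemma 5.2(a), with $-\tau e_1\in\pi(X)$. Otherwise take $\phi$ from Lemma 5.2(b).

Replace the constraint function by $A\cdot(\phi\circ\pi)^r$, which is rational, analytic and convex on $X$. The two functions agree to order $r$ at the given nonzero points. In the second case they also agree to order $r$ at $0$, because both are $O(|x|^{2r})$ there. In either case the new function vanishes at a point of $X$ with $x_1<0$. ∎

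REMARKS. (i) For $C^\infty$ convex programs on $\mathbb R$, no finite $s$ and $r$ suffice. Minimise $x$ subject to $x^{2r}\le0$. There is a smooth convex $\phi$ which vanishes near $0$ and equals $x^2$ outside an arbitrarily small interval. The constraint function can therefore be replaced by $\phi^r$ without changing its derivatives up to order $r$ at the given points.

(ii) The same is true for analytic quasiconvex programs on $\mathbb R^2$. Minimise $x_2$ subject to $(|x|^2-2x_2)^{2r+1}\le0$. Form $R$ in (5.1) from the given nonzero points, and add $\delta x_1R(x)$ inside the bracket. For small $\delta>0$ the bracket remains convex, and the derivatives of the constraint up to order $r$ at all the given points are unchanged. The bracket is now negative at $(-t,0)$ for small $t>0$, so points with $x_2<0$ become feasible.

(iii) If $X$ contains a line but is not $\mathbb R^n$, then (D3) shows that $n+1$ points suffice. The least number for such domains is not determined here.
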